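# A short proof of the convergence rate of functional cumulative slicing

Claude

*Autonomous unpublished manuscript*

## Summary

Yao, Lei & Wu (2015) obtained a rate of convergence for effective dimension reduction directions estimated from sparse and noisy functional data. We give a short, self-contained proof of their theorem, including both smoothing rates on which it rests. One second-moment inequality handles the two smoothers, and one operator identity handles the inverse problem. No U-statistics are used, and no individual eigenfunction of the covariance operator is analysed. The resulting bound is sharper than the original. We also show that the published condition on the numbers of measurements needs some uniformity in the sample size, without which the theorem is false, and we supply it.

*Some key words*: Cumulative slicing; Inverse regression; Local linear smoothing; Operator perturbation; Sparse functional data.

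## 1. Introduction

Suppose that a scalar response $Y$ depends on a random curve $X$ through finitely many linear indices,
$$Y=g(\langle\beta_1,X\rangle,\ldots,\langle\beta_K,X\rangle;\epsilon),\tag{1}$$
where the link $g$ is unknown and $\epsilon$ is independent of $X$. Inverse regression recovers the span of the $\beta_k$ without estimating $g$. It was introduced by Li (1991), extended to curves by Ferré & Yao (2003), and adapted to longitudinal data by Jiang et al. (2014). Yao et al. (2015) carried the cumulative slicing of Zhu et al. (2010) over to curves seen only at a few random times. Their main result, Theorem 3, bounds the error of the estimated directions.

Their proof has two stages. The first analyses the slicing operator through a projection theorem for V-statistics and a uniform expansion of the local design matrix, and quotes the covariance rate from Müller & Yao (2010). The second introduces inverse square roots of the covariance operator and sums perturbation bounds over a growing number of its eigenvalues and eigenfunctions.

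We know of no other proof of that theorem. Closest in aim is the note of Cui & Lian (2018), who simplified the theory of functional sliced inverse regression by exploiting its similarity to functional linear regression. Chen et al. (2023) proved that this method is minimax optimal. Both papers concern the rate of Hall & Horowitz (2007) for completely observed curves. For discretely observed curves, Zhang & Wang (2016) analysed pooled mean and covariance smoothers, and Chatla & Liu (2024) treated inverse regression with spatial dependence. Yan & Yao (2026) obtained optimal rates for principal component regression through a refined spectral analysis of a sieve estimator.

Our proof rests on three observations. First, the local design matrix needs only a lower bound. Secondly, evaluating a smoother at an observed response creates dependence on just one subject, who can be removed. Thirdly, the nonsymmetric operator that defines the directions is bounded and can be estimated directly in operator norm. The tools are standard and are credited where they appear. Beyond elementary facts, we take for granted only Weyl's inequality and the basic property of Riesz projectors.

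## 2. Methodology

### 2·1. *The directions*

Let $\mathcal T$ be a compact interval, $\mathcal T^\delta$ its closed $\delta$-neighbourhood for some $\delta>0$, and $H=L^2(\mathcal T)$. Put $(u\otimes v)x=\langle u,x\rangle v$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm H}$ the Hilbert–Schmidt norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

*Assumption* 1. The process $X$ has mean zero and $\int_{\mathcal T^\delta}E\{X^4(t)\}\,dt<\infty$.

*Assumption* 2. For each $u\in H$, the conditional mean of $\langle u,X\rangle$ given the indices in (1) is an affine function of them.

Write $\Sigma=E(X\otimes X)=\sum_j\alpha_j\phi_j\otimes\phi_j$, where $\alpha_1\ge\alpha_2\ge\cdots>0$ and the $\phi_j$ form an orthonormal basis. For a bounded weight $w\ge0$, define
$$m(t,y)=E\{X(t)1(Y\le y)\},\qquad m_y=m(\cdot,y),\qquad \Lambda=E\{w(Y)\,m_Y\otimes m_Y\}.$$
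The proofs of Yao et al. (2015) take $w=1$. Let $\mathcal S={\rm span}(\beta_1,\ldots,\beta_K)$. The following is their Theorem 1; we include Li's (1991) argument for it in the Appendix.

PROPOSITION 1. *Under Assumptions* 1 *and* 2, *every $m_y$, and hence the range of $\Lambda$, lies in $\Sigma\mathcal S$.*

Thus $A=\Sigma^{-1}\Lambda$ is a bounded operator with range in $\mathcal S$. On $\mathcal S$ it is self-adjoint and nonnegative for the inner product $\langle u,\Sigma v\rangle$. As in Yao et al. (2015), $A$ is taken to have $K$ nonzero eigenvalues $\lambda_1\ge\cdots\ge\lambda_K$, and the $\beta_k$ are chosen as its eigenfunctions, orthonormal for this inner product. Then
$$A=\sum_{k=1}^K\lambda_k(\Sigma\beta_k)\otimes\beta_k,\qquad \Sigma A=\Lambda.\tag{2}$$

### 2·2. *The estimators*

For independent and identically distributed subjects $i=1,\ldots,n$, one observes $Y_i$ and
$$(T_{ij},U_{ij}),\qquad U_{ij}=X_i(T_{ij})+\varepsilon_{ij}\qquad(j=1,\ldots,N_i).$$
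The errors are independent and identically distributed with mean zero and variance $\sigma_x^2$. The count $N_i\ge1$, the sequence of times, the pair $(X_i,Y_i)$ and the errors are mutually independent. The law of the counts may depend on $n$, and the times of one subject may be dependent.

Both smoothers are pooled local linear fits in dimension $d$. Subject $i$ supplies $W_i$ design points $Z\in\mathbb R^d$ with responses $V$. Write ${\rm av}$ for the average over all these points, and put $u=(Z-x)/h_d$ and $\psi(u)=(1,u^{\rm T})^{\rm T}$. The fit at $x\in\mathcal T^d$ is the first coordinate of the minimizer over $\theta$ of
$${\rm av}\big[K_d(u)\{V-\theta^{\rm T}\psi(u)\}^2\big].\tag{3}$$
The two cases are as follows.

| $d$ | $Z$ | $V$ | $W_i$ | Fit |
|---|---|---|---|---|
| 1 | $T_{ij}$ | $U_{ij}1(Y_i\le y)$ | $N_i$ | $\hat m_y$ |
| 2 | $(T_{ij},T_{il})$, $j\ne l$ | $U_{ij}U_{il}$ | $N_i(N_i-1)$ | $\hat\Sigma$ |

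If $\hat\Sigma$ is not symmetric it is symmetrized, which cannot increase its error.

The local design matrix is $G(x)={\rm av}\{h_d^{-d}K_d(u)\psi(u)\psi(u)^{\rm T}\}$. Call a smoother *regular* if $K_d$ is bounded away from zero on some open set and $nh_d^d/\log n\to\infty$. This covers the usual kernels and bandwidths, and a regular smoother is used exactly as in Yao et al. (2015). Their conditions also admit other smoothers, for which (3) may fail to determine a fit; see §4. For those only, we set the fit to zero wherever the least eigenvalue of $G(x)$ is below a sufficiently small constant $\kappa>0$.

Let $(\hat\alpha_j,\hat\phi_j)$ be the leading eigenpairs of $\hat\Sigma$, and let $s=s_n\ge K$. Define
$$\hat\Lambda=\frac1n\sum_{i=1}^nw(Y_i)\,\hat m_{Y_i}\otimes\hat m_{Y_i},\qquad \hat\Sigma_s^{-1}=\sum_{j\le s}\hat\alpha_j^{-1}\hat\phi_j\otimes\hat\phi_j,\qquad \hat A=\hat\Sigma_s^{-1}\hat\Lambda .$$
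Write $\Pi_s=\sum_{j\le s}\phi_j\otimes\phi_j$ and $\hat\Pi_s=\sum_{j\le s}\hat\phi_j\otimes\hat\phi_j$. When $\hat\alpha_s>0$, the operator $\hat A$ maps $H$ into the range of $\hat\Pi_s$, where it is self-adjoint and nonnegative for $\langle u,\hat\Sigma v\rangle$. The estimate $\hat\beta_k$ is its eigenfunction there for the $k$th largest eigenvalue, scaled so that $\langle\hat\beta_k,\hat\Sigma\hat\beta_k\rangle=1$.

Eigenfunctions are not unique, so in $\|\hat\beta_k-\beta_k\|$ we take $\beta_k$ to be the nearest normalized eigenfunction of $A$ for $\lambda_k$. For a simple eigenvalue this is the usual choice of sign.

## 3. Asymptotic properties

For each smoother, the effective number of subjects is
$$\nu_d=\Big(\sum_iW_i\Big)^2\Big/\sum_iW_i^2\ \le\ n .$$

*Assumption* 3. For $d=1,2$, $n/\nu_d=O_{\rm p}(1)$.

This holds if $E(N_1^4)$ is bounded and ${\rm pr}(N_1\ge2)$ is bounded away from zero. Indeed, then $\sum_iW_i^2=O_{\rm p}(n)$, and $\sum_iW_i\ge cn$ with probability tending to one. It also holds if all the counts diverge at a common rate.

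Assumption 3 departs from the printed hypotheses. Assumption 4 of Yao et al. (2015) restricts the counts only for each fixed $n$, and §4 shows that their theorem fails under that literal reading. The covariance result that they quote assumes a fixed bounded count distribution (Müller & Yao, 2010, condition (A1)), which is a special case of Assumption 3.

The smoothing conditions A1–A4 are listed in the Appendix. Put
$$r_1=n^{-1/2}h_1^{-1/2}+h_1^2,\qquad r_2=n^{-1/2}h_2^{-1}+h_2^2 .$$

THEOREM 1. *Under Assumptions* 1, 3 *and* A1–A4,
$$\|\hat\Lambda-\Lambda\|_{\rm H}=O_{\rm p}(r_1),\qquad\|\hat\Sigma-\Sigma\|_{\rm H}=O_{\rm p}(r_2).$$

For the directions we use the two decay conditions of Yao et al. (2015).

*Assumption* 4. For some $a>1$ and all $j$, $\alpha_j-\alpha_{j+1}\ge cj^{-a-1}$.

*Assumption* 5. For some $b>1/2$ and all $j$ and $k$, $|\langle\beta_k,\phi_j\rangle|\le Cj^{-b}$.

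THEOREM 2. *Let Assumptions* 1–5 *and* A1–A4 *hold, and let $s_n^ar_2\to0$. Then, for $k=1,\ldots,K$,*
$$\|\hat\beta_k-\beta_k\|=O_{\rm p}\big(s_n^{3a/2}r_1+s_n^ar_2+s_n^{1/2-b}\big).\tag{4}$$
*If also $s_n^ar_1\to0$, then*
$$\|\hat\beta_k-\beta_k\|=O_{\rm p}\big\{s_n^a(r_1+r_2)+s_n^{1/2-b}\big\}.\tag{5}$$

Theorem 3 of Yao et al. (2015) assumes that $s_n^{a+1}r_2\to0$ and gives the bound
$$O_{\rm p}\big(s_n^{3a/2+1}r_1+s_n^{2a+3/2}r_2+s_n^{1/2-b}\big).\tag{6}$$
This follows from (4) term by term, and (5) applies whenever (6) tends to zero. Their summability condition, Assumption 3, and their bound on the fourth moments of the principal component scores are not needed.

With $h_1\asymp n^{-1/5}$, $h_2\asymp n^{-1/6}$ and the best $s_n$ in each case, (6) gives the rate $n^{-(2b-1)/(12a+6b+6)}$, whereas (5) gives $n^{-(2b-1)/(6a+6b-3)}$. We do not claim that the latter is optimal.

The proof of Theorem 2 turns on the identity
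$$\hat A-A=\hat\Sigma_s^{-1}\big\{(\hat\Lambda-\Lambda)-(\hat\Sigma-\Sigma)A\big\}-(I-\hat\Pi_s)A,\tag{7}$$
which follows from $\Sigma A=\Lambda$ and $\hat\Sigma_s^{-1}\hat\Sigma=\hat\Pi_s$. Decompositions of this kind are familiar in regularization theory; see Bauer et al. (2007). The truncated inverse occurs once and is never compared with its population version. This accounts for both the shorter proof and the smaller powers of $s_n$.

Arbitrary counts are covered too. Without Assumption 3, the proofs give both theorems conditionally on the counts, with $nh_d^d$ replaced by $\nu_dh_d^d$ in the rates and in the bandwidth conditions.

## 4. Two examples

These examples explain Assumption 3 and the convention in §2·2. They play no part in the proofs of the theorems.

For the first, let $\mathcal T=[0,1]$, $\phi_1=1$ and $\phi_j(t)=2^{1/2}\cos\{(j-1)\pi t\}$ for $j\ge2$. Put
$$X=\sum_jj^{-4}\zeta_j\phi_j,\qquad Y=\zeta_1+\epsilon,$$
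where $\epsilon$ and the $\zeta_j$ are independent standard normal variables. Take independent uniform times on $\mathcal T^\delta$, $\sigma_x=0$, $w=1$, continuous kernels, $h_1=h_2=n^{-1/6}$ and $s_n=\lceil\log n\rceil$. Let $N_i=\lceil n^{2/3}\rceil$ with probability $1/n$, and $N_i=2$ otherwise.

Here $K=1$, $\beta_1=\phi_1$, $\Lambda=\lambda_1\phi_1\otimes\phi_1$ and $E(N_1)\to2$. The printed assumptions of Yao et al. (2015) hold with $a=8$, and the rate in (6) tends to zero.

PROPOSITION 2. *In this example $\hat\beta_1$ is not consistent for $\beta_1$, even up to sign and scale.*

For the second example, let $N_i=2$, with independent uniform times, and let $nh_2^2\to\infty$ but $nh_2^2=o(\log n)$. Above the diagonal of $\mathcal T^2$ one can place $n^{1-o(1)}$ disjoint squares, each twice as wide as a kernel window. Each is free of design points with probability $n^{-o(1)}$, and these events are negatively correlated. By Chebyshev's inequality, some square is empty with probability tending to one. Then (3) leaves $\hat\Sigma$ undefined on an open set, so a convention is unavoidable.

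## Appendix

### *Regularity conditions and auxiliary lemmas*

Write $D=(\mathcal T^\delta)^d$. The following conditions apply for $d=1,2$.

*Assumption* A1. The covariance function is twice continuously differentiable on $(\mathcal T^\delta)^2$, and $\partial^2m/\partial t^2$ is bounded on $\mathcal T^\delta\times\mathbb R$.

*Assumption* A2. The design points have a common density $f_d$, continuous and positive on $D$.

*Assumption* A3. The bandwidths satisfy $h_d\to0$ and $nh_d^d\to\infty$.

*Assumption* A4. The kernel $K_d$ is a bounded probability density with compact support.

These are the conditions of Yao et al. (2015), with some requirements dropped. Their design places observations in $\mathcal T^\delta$, and these enter the fits near the boundary, so we read their conditions on $X$ and $m$ on that interval too.

In the two lemmas the counts are fixed, we write $h=h_d$ and $\nu=\nu_d$, and $\nu h^d$ replaces $nh^d$ in Assumption A3 and in the definition of regularity. No constant depends on the counts. We take $h$ so small that all kernel windows lie in $D$.

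Let $\pi_i=W_i/\sum_lW_l$, so that $\sum_i\pi_i^2=1/\nu$. Then ${\rm av}(F)=\sum_i\pi_i\bar F_i$, where $\bar F_i$ is the average within subject $i$, taken as zero if $W_i=0$. Suppose that the summands $F$ lie in a Hilbert space and that each depends only on its own subject. Independence between subjects and Jensen's inequality within them give
$$E\Big\|\sum_i\pi_i(\bar F_i-E\bar F_i)\Big\|^2\le\nu^{-1}\max E\|F\|^2.\tag{8}$$
The same bound holds if any subjects are left out of the sum.

Let $B$ be the set of $x\in\mathcal T^d$ at which the least eigenvalue of $G(x)$ is below $\kappa$, and let $|B|$ be its Lebesgue measure. Controlling a local polynomial fit through this eigenvalue is a textbook device (Tsybakov, 2009, §1.6).

LEMMA A1. *Under Assumptions* A2–A4, *for sufficiently small $\kappa$ we have $E|B|\le C/(\nu h^d)$. For a regular smoother, $B$ is empty with probability tending to one.*

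*Proof.* The matrix $\int K_d\psi\psi^{\rm T}$ is positive definite and $f_d\ge c$ on $D$, so $EG(x)\ge2\kappa I$ for small $\kappa$. By (8), $E\|G(x)-EG(x)\|^2\le C/(\nu h^d)$. Chebyshev's inequality, integrated over $x$, gives the first claim.

For the second, let $K_d\ge c$ on a cube of side $4\eta$. Divide $D$ into congruent cubes $J$, called cells, with side between $\eta h/2$ and $\eta h$, and put $\hat p_J={\rm av}\{1(Z\in J)\}$. For each $x$ there is a cubical block of $3^d$ cells on which $K_d(u)\ge c$. Let $u_0$ be the value of $u$ at its centre.

Take a unit vector $\theta=(\theta_0,\theta_1^{\rm T})^{\rm T}$, with its sign chosen so that $\theta^{\rm T}\psi(u_0)\ge0$. On the corner cell towards which $\theta_1$ points,
$$\theta^{\rm T}\psi(u)\ge\theta^{\rm T}\psi(u_0)+\eta|\theta_1|/4\ge c,$$
the last step because $u_0$ is bounded. Hence
$$G(x)\ge ch^{-d}\big(\min_J\hat p_J\big)I\qquad(x\in\mathcal T^d).\tag{9}$$

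The subject averages in $\hat p_J$ lie in $[0,1]$ and have mean $p_J\ge ch^d$. As in Maurer (2003), the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $E\exp(-t\hat p_J)\le\exp\{-tp_J+t^2p_J/(2\nu)\}$ for $t\ge0$. Markov's inequality with $t=\nu/2$ yields
$${\rm pr}(\hat p_J\le p_J/2)\le\exp(-\nu p_J/8).\tag{10}$$
There are $O(h^{-d})=O(n)$ cells and $\nu h^d/\log n\to\infty$, so a union bound and (9) finish the proof. □

Let $\mu_y(z)=E(V\mid Z=z)$, and let $\hat\mu_y$ be the fit. Thus $\mu_y=m_y$ if $d=1$, and $\mu_y$ is the covariance function, whatever $y$, if $d=2$.

LEMMA A2. *Under Assumptions* 1 *and* A1–A4, *with $\rho^2=(\nu h^d)^{-1}+h^4$,*
$$\frac1n\sum_{k=1}^n\|\hat\mu_{Y_k}-\mu_{Y_k}\|^2=O_{\rm p}(\rho^2).$$

*Proof.* The function $\mu_y$ and its second derivatives are bounded on $D$ uniformly in $y$, and therefore so is its gradient. Since $f_d$ is bounded on $D$, Assumption 1 gives
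$$E\Big\{\sup_yV^2\,1(Z\in D)\Big\}\le C\,E\bigg(\Big[\int_{\mathcal T^\delta}\{X^2(t)+\sigma_x^2\}\,dt\Big]^d\bigg)<\infty.\tag{11}$$
Define
$$F_y(x)=h^{-d}K_d(u)\psi(u)\{V-\mu_y(x)-hu^{\rm T}\nabla\mu_y(x)\},\qquad R_y={\rm av}(F_y),$$
regarded as elements of $L^2(\mathcal T^d;\mathbb R^{d+1})$. For $x\notin B$, the normal equations of (3) show that $\hat\mu_y(x)-\mu_y(x)$ is the first coordinate of $G(x)^{-1}R_y(x)$. Hence, whenever $B$ is empty or the fit is set to zero on $B$,
$$\|\hat\mu_y-\mu_y\|^2\le\kappa^{-2}\|R_y\|^2+C|B|\quad\text{for all }y.\tag{12}$$
By Lemma A1 and Markov's inequality, it suffices to show that $E\|R_{Y_k}\|^2\le C\rho^2$ for each $k$.

Conditioning on $Z$ and using Taylor's theorem gives $\|EF_y\|\le Ch^2$. Integrating over $x$ and then using (11) gives $E\sup_y\|F_y\|^2\le Ch^{-d}$. Now separate subject $k$:
$$R_y=\sum_{i\ne k}\pi_i\bar F_{y,i}+\pi_k\bar F_{y,k}.$$
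By (8), the first term has mean squared norm at most $C\rho^2$ for every fixed $y$. It is independent of $Y_k$, so the same bound holds at $y=Y_k$. The second term at $y=Y_k$ has mean squared norm at most $C\pi_k^2h^{-d}\le C/(\nu h^d)$. □

### *Proofs of the theorems*

*Proof of Proposition* 1. Let $u$ be orthogonal to $\Sigma\mathcal S$, so that $\langle u,X\rangle$ is uncorrelated with the indices. Its conditional mean $L$ given the indices is affine in them, so $E(L^2)=E(L\langle u,X\rangle)=0$. By (1), ${\rm pr}(Y\le y\mid X)$ is a function of the indices. Hence $\langle u,m_y\rangle=E\{L\,{\rm pr}(Y\le y\mid X)\}=0$. □

*Proof of Theorem* 1. Condition on the counts. By Assumption 3, outside an event of arbitrarily small probability we have $\nu_d\ge cn$, and then $\rho\le Cr_d$. Lemma A2 with $d=2$ is the assertion about $\hat\Sigma$. With $d=1$ it gives
$$\gamma^2=n^{-1}\sum_k\|\hat m_{Y_k}-m_{Y_k}\|^2=O_{\rm p}(r_1^2).$$
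Let $\tilde\Lambda=n^{-1}\sum_kw(Y_k)m_{Y_k}\otimes m_{Y_k}$. Since $w$ and $\|m_y\|$ are bounded, expanding the tensor products and applying the Cauchy–Schwarz inequality gives $\|\hat\Lambda-\tilde\Lambda\|_{\rm H}\le C(\gamma+\gamma^2)$. Finally, $\tilde\Lambda$ is an average of bounded independent terms with mean $\Lambda$, so $E\|\tilde\Lambda-\Lambda\|_{\rm H}^2\le C/n$. □

The next proof uses two facts of spectral theory; see Kato (1995).

(i) Weyl's inequality: the $j$th largest positive eigenvalues of two compact self-adjoint operators, padded with zeros if necessary, differ by at most the norm of the difference of the operators.

(ii) If $M$ is compact and a circle avoids its spectrum and does not enclose zero, then $(2\pi{\rm i})^{-1}\oint(z-M)^{-1}dz$ is a projector onto the sum of the generalized eigenspaces of the enclosed eigenvalues.

For nonzero eigenvalues of $A$ and $\hat A$, generalized eigenspaces are ordinary ones, because each operator is diagonalizable on its range.

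*Proof of Theorem* 2. Put
$$e_1=\|\hat\Lambda-\Lambda\|,\qquad e_2=\|\hat\Sigma-\Sigma\|,\qquad\Delta=s^a(e_1+e_2)+s^{1/2-b},\qquad\ell=\lceil s/2\rceil .$$
Summing the spacings in Assumption 4 gives $\alpha_s\ge cs^{-a}$ and $\alpha_\ell-\alpha_{s+1}\ge cs^{-a}$. By Theorem 1, $s^ae_2=o_{\rm p}(1)$. We may therefore work on the event $s^ae_2\le c_0$, for a small constant $c_0$, where the argument is deterministic. By (i), $\hat\alpha_s\ge\alpha_s/2$, so
$$\|\hat\Sigma_s^{-1}\|\le Cs^a,\qquad\|\hat\beta_k\|\le\hat\alpha_s^{-1/2}\le Cs^{a/2}.\tag{13}$$

(a) *The operator.* We first bound $Q=(I-\hat\Pi_s)\Pi_\ell$ by the argument of Davis & Kahan (1970), with the two spectra cut at different places as in Allen-Zhu & Li (2016). Spectral projectors commute with their operators, so
$$Q\Sigma=(I-\hat\Pi_s)\hat\Sigma\,Q-(I-\hat\Pi_s)(\hat\Sigma-\Sigma)\Pi_\ell .$$
The spectrum of $(I-\hat\Pi_s)\hat\Sigma$ lies in $[-e_2,\alpha_{s+1}+e_2]$, and $\|Q\|\le1$. Also $Q=Q\Sigma\sum_{j\le\ell}\alpha_j^{-1}\phi_j\otimes\phi_j$. Therefore
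$$\alpha_\ell\|Q\|\le\|Q\Sigma\|\le\alpha_{s+1}\|Q\|+2e_2,$$
which gives $\|Q\|\le Cs^ae_2$. By (2) and Assumption 5,
$$\|(I-\hat\Pi_s)A\|\le\|Q\|\,\|A\|+\|(I-\Pi_\ell)A\|\le C(s^ae_2+s^{1/2-b}).$$
Inserting this and (13) into (7) yields $\|\hat A-A\|\le C\Delta$.

(b) *The eigenfunctions, when $\Delta\le3c_0$.* Surround the distinct points of the spectrum $\{0,\lambda_1,\ldots,\lambda_K\}$ of $A$ by fixed disjoint closed discs centred at them. Outside the interiors of these discs, $(z-A)^{-1}$ is uniformly bounded. For small $c_0$, the Neumann series shows that $(z-\hat A)^{-1}$ exists there and is within $C\Delta$ of $(z-A)^{-1}$.

Thus the spectrum of $\hat A$ lies in the discs, and the projectors in (ii) for the disc about $\lambda_k$ satisfy $\|\hat P-P\|\le C\Delta\le1/2$. Each is then injective on the range of the other, so they have equal rank. As this holds for every $k$, the $k$th largest eigenvalue of $\hat A$ lies in the disc about $\lambda_k$, and $\hat P\hat\beta_k=\hat\beta_k$.

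Put $v=P\hat\beta_k$ and $\tau=\langle v,\Sigma v\rangle^{1/2}$. Then $Av=\lambda_kv$ and $\|\hat\beta_k-v\|\le\|\hat P-P\|\,\|\hat\beta_k\|$. Since norms on $\mathcal S$ are equivalent,
$$\|\hat\beta_k\|\le2\|v\|\le C\tau,\qquad\|\hat\beta_k-v\|\le C\Delta\tau .$$
Using also $e_2\le\Delta$, we obtain
$$|1-\tau^2|=|\langle\hat\beta_k,\hat\Sigma\hat\beta_k\rangle-\langle v,\Sigma v\rangle|\le C\Delta\tau^2 .$$
For small $c_0$ it follows that $|\tau-1|\le C\Delta$. The normalized eigenfunction $v/\tau$ is therefore within $C\Delta$ of $\hat\beta_k$.

(c) *The case $\Delta>3c_0$.* By (13) the error is at most $Cs^{a/2}$. If $s^{1/2-b}>c_0$, then $s$ is bounded and the error is at most $Cs^{1/2-b}$. Otherwise $s^ae_1>c_0$, and the error is at most $Cs^{3a/2}e_1$.

Theorem 1 now gives (4). If $s^ar_1\to0$, the event $s^ae_1>c_0$ has probability tending to zero, which gives (5). □

### *Proof of the counterexample*

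*Proof of Proposition* 2. With probability tending to $e^{-1}$, exactly one subject has $M=\lceil n^{2/3}\rceil$ measurements. Condition on this event, and let $X_*$ be that subject's curve. Then $\nu_1\asymp n^{2/3}$, so Lemma A2 and the proof of Theorem 1 give $\|\hat\Lambda-\Lambda\|=o_{\rm p}(1)$.

The exceptional subject supplies all but a fraction $O(n^{-1/3})$ of the pairs. Write $h=h_2$ and apply (10) to its $M$ independent times. With probability tending to one, every interval forming the side of a cell holds at least $cMh$ of them. Then $\min_J\hat p_J\ge ch^2$, and $B$ is empty for small $\kappa$ by (9).

Inequality (12) is algebraic when $B$ is empty, so we may use it with $\mu(t,t')=X_*(t)X_*(t')$. This function is almost surely twice continuously differentiable. The summands of $R$ from the exceptional subject therefore have norms that are uniformly $O_{\rm p}(h)$, while the others have average norm $O_{\rm p}(h^{-1})$. Hence
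$$\|\hat\Sigma-X_*\otimes X_*\|=O_{\rm p}(h+n^{-1/3}h^{-1})=o_{\rm p}(1).$$
In particular, $\hat\alpha_2=o_{\rm p}(1)$ and $\hat\phi_1=\pm X_*/\|X_*\|+o_{\rm p}(1)$.

Suppose that $u=\hat\beta_1/\|\hat\beta_1\|$ exists with probability tending to one and equals $\pm\phi_1+o_{\rm p}(1)$. By definition, $u$ maximizes $\langle v,\hat\Lambda v\rangle/\langle v,\hat\Sigma v\rangle$ over the range of $\hat\Pi_s$. The maximum is then $\lambda_1/\langle\phi_1,X_*\rangle^2+o_{\rm p}(1)$, which is bounded in probability.

At $v=u-\langle u,\hat\phi_1\rangle\hat\phi_1$, however, the denominator is at most $\hat\alpha_2=o_{\rm p}(1)$, while the numerator is
$$\lambda_1\big(1-\langle\phi_1,X_*\rangle^2/\|X_*\|^2\big)^2+o_{\rm p}(1).$$
The leading term is almost surely positive and its law does not depend on $n$. The ratio thus diverges in probability, a contradiction. □
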